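# Online Portfolio Selection with Cardinality Constraint and Transaction Costs: Long-Horizon Regret Nearly Independent of the Cardinality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online portfolio selection when at most $k$ of $n$ assets may be held and every trade pays a proportional fee. Price relatives are bounded, fixed in advance and fully observed. For fee rates up to $1/2$, we give a randomized method whose expected regret in net log-wealth, against the best $k$-asset constant rebalanced portfolio over $T$ periods, is $O(\sqrt{T\log n\log(ek)}+k\log n)$. The leading term of Zhu et al. [2020], stated for a linearized fee, is at least of order $\sqrt{T\binom nk}$, and known tools combine to give $\sqrt{T\log\binom nk}$. For $n\ge2k$ and long horizons we also prove an $\Omega(\sqrt{T\log(n/k)})$ lower bound at each such fee rate, with price relatives in $[1/18,18]$. The main ingredient is a strategy that follows any constant rebalanced portfolio with $h$ assets and loses only $O(\log(eh)/h)$ per period, fees included. The running time is exponential in $k$.

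## 1 Introduction

In online portfolio selection (OLPS), an investor repeatedly divides wealth among $n$ assets and is compared with the best fixed allocation in hindsight. Zhu et al. [2020] studied this problem under a cardinality constraint and transaction costs together. Their Theorem 1 states the regret bound
$$O\big(\sqrt{nT}+\sqrt{|\mathcal S_k|T\log m}+\lambda\sqrt T\big).$$
Here $|\mathcal S_k|\ge\binom nk$ counts the asset combinations, $m$ is the number of advisers, and $\lambda$ weights a linear turnover penalty.

The *cardinality constraint* prevents the investor from averaging good portfolios. Without fees the damage is mild, since $k$ sampled assets imitate any portfolio at a loss of $O(1/k)$ per period.

*Transaction costs* obstruct this remedy. Resampling in every period is expensive. A fixed sample has errors of order $1/\sqrt k$, and these can force trades of the same order in every period.

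Our method, DHedge.PT, deals with both obstacles. Its selection part, Deferred Hedge (DHedge), updates a candidate only after its relative wealth has moved by a large constant factor. Its allocation part, Particle Tracking (PT), follows a candidate with half of the asset budget and draws new assets only from what the candidate is buying anyway. Two candidates can then be held together. The profit from rebalancing between them pays for the updates of DHedge.

For bounded, oblivious and fully observed markets, our contributions are as follows:

1. With exact fees at rate $\gamma\le1/2$, we prove expected regret $O(\sqrt{L_kT\log n}+k\log n)$, where $L_k=\min\{\log(ek),\,1+\gamma\sqrt k\}$.
2. With the linear penalty, charged to each strategy for its own trades, we prove $O((1+\lambda\sqrt k)\sqrt{T\log n}+k\log n)$.
3. We show that the first bound is optimal up to a factor $O(\sqrt{L_k})$ for long horizons, a sufficiently wide price range, and $k\le\min\{n/2,n^{0.99}\}$.

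## 2 Related Work

Work on the cardinality constraint follows two lines. The first treats asset combinations as experts or arms. With full feedback and no fees, Ito et al. [2018] obtain a leading term $\sqrt{T\log\binom nk}$. They also give a lower bound of order $\sqrt{T\log(n/k)}$ for large $n/k$, and a computational hardness result. Zhu et al. [2020] add side information and a turnover penalty. The second line uses the geometry of the simplex, through Maurey's sampling argument [Pisier, 1981] or sequential complexities [Rakhlin et al., 2015]. Without fees, the latter remove $k$ at the price of powers of $\log T$, but they do not control turnover.

Work on transaction costs also follows two lines. The first mixes portfolios. Blum and Kalai [1999] obtain $O(n\log T)$ regret with fees while holding all assets. The second limits switches between experts [Kalai and Vempala, 2005; Geulen et al., 2010; Altschuler and Talwar, 2018]. Running the first method on each combination and the second across combinations gives $O(\sqrt{T\log\binom nk}+k\log T)$. This is the best bound for our problem that we know how to obtain from published work.

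We borrow several further ideas. Offsetting variance by the gain from averaging appears in [Audibert, 2007; van der Hoeven et al., 2022]. Nested covers are used in [Cesa-Bianchi and Lugosi, 1999], unbiased particle approximations in [Del Moral, 2004], and the shadow prices of our lower bound in [Jouini and Kallal, 1995].

To our knowledge, no earlier $\sqrt T$ bound under both constraints depends only polylogarithmically on $k$ and $n$.

## 3 Problem Settings

There are $n\ge2$ assets and a known horizon $T$. The price relatives $r_t\in[C_1,C_2]^n$, with $C_1>0$, are fixed before play. The whole vector $r_t$ is observed after period $t$, as in Algorithm 3 of Zhu et al. Put $K=C_2/C_1$. The letter $C$ denotes constants that depend only on $K$. We write $\circ$ for the coordinatewise product and $|x|=\|x\|_1$ for $x\ge0$.

**Cardinality Constraint.** A portfolio is a probability vector on the assets. In period $t$ the investor holds $w_t\in\mathcal W_k$, the set of portfolios with at most $k$ nonzero weights.

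**Transaction Costs.** Trading from portfolio $x$ to portfolio $w$ at fee rate $\gamma\in[0,1/2]$ multiplies wealth by the solution $c=c(x,w)$ of
$$1=c+\gamma\|x-cw\|_1.\tag{1}$$
The *exact charge* is $\phi(x,w)=-\log c(x,w)$. The *linear charge* is $\phi(x,w)=\gamma\|x-w\|_1$, where $\gamma\ge0$ plays the role of $\lambda$. Zhu et al. define wealth by the former and regret by the latter. The gain from holding $w$ in period $t$ and then trading to $w'$ is
$$g_t(w,w')=\log\langle w,r_t\rangle-\phi\Big(\frac{w\circ r_t}{\langle w,r_t\rangle},\,w'\Big).$$

**Definition of Regret.** We set
$$R_T=\max_{u\in\mathcal W_k}\sum_{t=1}^Tg_t(u,u)-\mathbb E\sum_{t=1}^Tg_t(w_t,w_{t+1}),$$
where the expectation is over the investor's randomization. Each strategy pays for its own trades, which is also how we read the benchmark of Zhu et al. Charging the initial purchase or waiving the last trade changes $R_T$ by $O(\gamma)$.

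## 4 Methodology

We describe selection, then allocation, then the complete method and its guarantees. Unless stated otherwise, $\gamma\le1/2$ and $\vartheta=(1-\gamma)/(1+\gamma)\ge1/3$.

### 4.1 Assets Combination Selection: Deferred Hedge (DHedge) Algorithm

Cover each $k$-asset face of the simplex by at most $(1+4k)^k$ subsets of $\ell_1$-diameter at most $1/k$, using the usual volume bound. This gives a set $\mathcal A$ of *cells* with $|\mathcal A|\le\binom nk(5k)^k\le(14n)^k$. Fix a point $u_a$ in each cell $a$.

Each cell runs an *expert* that stays in the cell and competes with its points (Lemma 2). Let $g_t^a$ be this expert's gain in period $t$.

> **Algorithm 1: DHedge**, with rate $\eta$ and threshold $D$.
>
> Set $H^a=z^a=0$ for all $a$. Draw $a_1$ from the uniform distribution $\mu_1$. After period $t$:
>
> 1. Put $\bar g_t=\sum_a\mu_t(a)g_t^a$, and add $g_t^a-\bar g_t$ to each $z^a$.
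> 2. If $|z^a|\ge D$, *book* expert $a$: add $z^a$ to $H^a$ and reset $z^a$ to $0$.
> 3. Put $\mu_{t+1}(a)\propto e^{\eta H^a}$. Draw $a_{t+1}$ given $a_t$ from a maximal coupling of $\mu_t$ and $\mu_{t+1}$.

Thus $a_t\sim\mu_t$, and a *switch* $a_{t+1}\ne a_t$ has probability $\frac12\|\mu_{t+1}-\mu_t\|_1$.

### 4.2 Wealth Allocation: Particle Tracking (PT) Algorithm

Fix any portfolio $u$ and use the exact charge. By (1), the net growth factor $y_t=e^{g_t(u,u)}$ solves
$$y_t+\gamma\sum_iu_i|r_{t,i}-y_t|=\langle u,r_t\rangle.\tag{2}$$
The left side increases in $y_t$, and evaluating it at $C_1$ and $C_2$ shows that $y_t\in[C_1,C_2]$. Define the sale and purchase fractions
$$s_{t,i}=(r_{t,i}/y_t-1)_+\le K-1,\qquad b_{t,i}=(1-r_{t,i}/y_t)_+\le1-1/K.$$
Then (2) reads
$$p_t:=\langle u,b_t\rangle=\vartheta\langle u,s_t\rangle.\tag{3}$$
For the initial purchase put $b_0=\mathbf 1$ and $p_0=1$.

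> **Algorithm 2: PT**, with target $u$ and asset budget $h\ge21$.
>
> Let $M\ge2$ be the largest integer with $6M(1+\log M)\le h$. For $t=0,\dots,M$:
>
> 1. Draw $N_t=\lceil Mp_t\rceil$ assets independently from $u\circ b_t/p_t$. Let the vector $q_t$ put mass $p_t/N_t$ on each draw, with $q_t=0$ if $p_t=0$.
> 2. Put $x_0=q_0$, and for $t\ge1$ put
> $$\sigma_t=\frac{\vartheta\langle x_{t-1},s_t\rangle+1/M}{p_t+1/M},\qquad x_t=(\mathbf 1-b_t)\circ x_{t-1}+\sigma_tq_t.$$
> 3. Call a draw of asset $i$ at time $j\le t$ *alive* if $\prod_{l=j+1}^t(1-b_{l,i})\ge M^{-3}$. If between $1$ and $h$ draws are alive, let $w_{t+1}$ be their part of $x_t$, normalized. Otherwise hold the first asset.
>
> Restart after every $M$ periods.

The vector $x_t$ describes virtual holdings in units of the target's wealth. It sells the same fractions as the target and reinvests in a fresh sample of the target's purchases. The terms $1/M$ act as a small subsidy that keeps $|x_t|$ from collapsing. The proof accounts for its cost.

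### 4.3 DHedge.PT Algorithm

A *tracker* is either PT or a fixed random sample of the target, whichever has the better guarantee in Lemma 4.

> **Algorithm 3: DHedge.PT**, for $k\ge2$.
>
> Run all experts and DHedge. Toss one coin at the start.
>
> - **Follow mode** (probability $1-10\eta D^2$). In period $t$, hold the portfolio of expert $a_t$.
> - **Pair mode** (probability $10\eta D^2$). Draw a second path $(a'_t)$ independently, using the same distributions and couplings. Split wealth equally into two accounts, each kept with exact fees. They run trackers of $u_{a_t}$ and $u_{a'_t}$, each with budget $\lfloor k/2\rfloor$. Hold the sum of the accounts. Restart a tracker whenever its path switches. Whenever $a_t$ is booked in period $t$, split total wealth equally again and restart both trackers.

Both modes hold at most $k$ assets at all times. The parameters are chosen in Section 5.3. That section also treats $k=1$ and linear charges with $\gamma>1/2$, where an ordinary lazy selection rule suffices. The method simulates $(nT)^{O(k)}$ elementary strategies.

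### 4.4 Analysis of Regret

**Theorem 1.** *Let $n\ge2$, $1\le k\le n$ and $T\ge1$. In each case below there is a randomized strategy in $\mathcal W_k$ that satisfies the bound for every fixed sequence in $[C_1,C_2]^n$.*

*(a) For the exact charge with $0\le\gamma\le1/2$,*
$$R_T\le C\sqrt{L_kT\log n}+Ck\log n,\qquad L_k=\min\{\log(ek),\,1+\gamma\sqrt k\}.$$

*(b) For the linear charge with $\gamma\ge0$,*
$$R_T\le C(1+\gamma\sqrt k)\sqrt{T\log n}+Ck\log n.$$

**Theorem 2.** *Take the exact charge with $0\le\gamma\le1/2$, and let $n\ge2k$ and $T\ge\log(n/k)$. For every randomized strategy in $\mathcal W_k$, some fixed sequence in $[1/18,18]^n$ gives*
$$R_T\ge c_0\sqrt{T\log(n/k)}-5,$$
*where $c_0>0$ is an absolute constant.*

| Method | Charge | Leading term |
|---|---|---|
| Zhu et al. [2020] | linear | $\sqrt{nT}+\sqrt{\lvert\mathcal S_k\rvert T\log m}+\gamma\sqrt T$ |
| Ito et al. [2018], full feedback | none | $\sqrt{T\log\binom nk}$ |
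| Blum–Kalai with lazy selection | exact | $\sqrt{T\log\binom nk}$ |
| Theorem 1(a) | exact | $\sqrt{L_kT\log n}$ |
| Theorem 1(b) | linear | $(1+\gamma\sqrt k)\sqrt{T\log n}$ |

Table 1: Regret upper bounds for $k\le n/2$.

We discuss three cases with exact fees. In the first two, assume $K\ge324$, $k\le\min\{n/2,n^{0.99}\}$ and $T\ge Ck^2\log n$.

(1) *Small fees.* If $\gamma=O(k^{-1/2})$, the minimax regret is $\Theta(\sqrt{T\log n})$.

(2) *Arbitrary fees.* For all $\gamma\le1/2$, the two theorems differ by $O(\sqrt{\log(ek)})$. Theorem 1(a) improves the third row of Table 1 by a factor of order at least $\sqrt{k/\log(ek)}$.

(3) *Side information.* Our benchmark needs none. Applying Fact 1 below on top of our method lets it also compete with any $m$ context-driven strategies in $\mathcal W_k$, at an extra cost of $O(\sqrt{T\log(m+1)})$.

## 5 Proofs

### 5.1 Preliminaries

We use two published results.

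**Fact 1** [Kalai and Vempala, 2005; Geulen et al., 2010]. Suppose $N\ge2$ experts have gains that are fixed in advance and differ by at most $\delta$ within each period. Then some randomized rule has expected regret $O(\delta\sqrt{T\log N})$ and makes $O(\sqrt{T\log N})$ switches in expectation.

**Fact 2** [Freedman, 1975]. Suppose a martingale has increments bounded in absolute value by $R$ and total conditional variance at most $v$. Then it ends at distance at least $z$ from its start with probability at most $2\exp(-z^2/(2v+2Rz/3))$.

Call a trade $x\to x'$ between nonnegative holdings *feasible* if $|x'|+\gamma\|x'-x\|_1\le|x|$.

**Lemma 1.** *Let $\gamma\le1/2$.*

*(i) Both charges lie in $[0,\log3]$, and they differ by at most $14\gamma^2$. For either charge, $g_t$ is $C$-Lipschitz in $\ell_1$, and any two of its values differ by at most $\log(3K)$.*

*(ii) Sums of feasible trades are feasible. Selling an amount $S$ and buying at most $\vartheta S$ is feasible. If $x\to x'\ne0$ is feasible, then $c(x/|x|,x'/|x'|)\ge|x'|/|x|$.*

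*Proof.* Equation (1) gives $\vartheta\le c\le1$ and $1-c\le2\gamma$. Hence
$$\big|1-c-\gamma\|x-w\|_1\big|\le2\gamma^2,\qquad 0\le-\log c-(1-c)\le(1-c)^2/c\le12\gamma^2.$$
Subtracting two instances of (1) gives $|c-c'|\le2\gamma(\|x-x'\|_1+\|w-w'\|_1)$. The maps $w\mapsto\log\langle w,r\rangle$ and $w\mapsto w\circ r/\langle w,r\rangle$ are $C$-Lipschitz. This proves (i).

The first two claims of (ii) follow from the triangle inequality. The last holds because the right side of (1) is strictly increasing in $c$. ∎

**Lemma 2.** *Let $\mathcal U$ be a subset of a $k$-asset face with diameter at most $\delta$. Some strategy with portfolios in $\mathcal U$ has expected regret at most $C\delta\sqrt{kT}$ against every $u\in\mathcal U$.*

*Proof.* Cover $\mathcal U$ by at most $9^k$ subsets of diameter at most $\delta/2$. Run a recursively defined strategy in each, and select among them by Fact 1, conditionally on their random choices. Their gains differ by at most $C\delta$, and a switch costs at most $C\delta$. So this level adds $C\delta\sqrt{kT}$ to the regret. These terms form a geometric series over the levels. Once the diameter is at most $\delta/T$, hold any fixed point, which has regret at most $C\delta$. ∎

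### 5.2 Tracking with Few Assets

**Lemma 3.** *In Algorithm 2, put $X_t=\max\{|x_t|,1/M\}$. Then $\mathbb E[1/X_t]\le2+70K$.*

*Proof.* Fix $t$. The vectors $q_j$ are independent, with $\mathbb Eq_j=u\circ b_j$. We reveal them backward in time. Put $f_t=\mathbf 1$, and for $j=t,\dots,1$ put
$$\kappa_j=\frac{\langle q_j,f_j\rangle}{p_j+1/M},\qquad f_{j-1}=(\mathbf 1-b_j)\circ f_j+\vartheta\kappa_js_j.$$
For $0\le j\le t$ let
$$A_j=\frac1M\sum_{l=j+1}^t\kappa_l,\qquad Z_j=\langle u,f_j\rangle+A_j.$$
The quantities $f_j$, $A_j$ and $Z_j$ are nonnegative and depend only on $q_{j+1},\dots,q_t$. Also $\|f_j\|_\infty\le1+KMA_j$.

The recursions give $\langle x_j,f_j\rangle=\langle x_{j-1},f_{j-1}\rangle+\kappa_j/M$. Therefore
$$Z_{-1}:=|x_t|=\langle q_0,f_0\rangle+A_0.\tag{4}$$
By (3) and (4),
$$Z_{j-1}-Z_j=\langle q_j-u\circ b_j,f_j\rangle\qquad(0\le j\le t).$$
So $Z_t=1,Z_{t-1},\dots,Z_{-1}$ is a martingale. Split step $j$ into its $N_j$ individual draws. Since $p_j/N_j\le1/M$, each draw changes the martingale by at most $\|f_j\|_\infty/M$. The conditional variances of these draws sum to at most $\langle u\circ b_j,f_j^2\rangle/M$.

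For $j\ge1$ we have, coordinatewise,
$$b_jf_j^2\le f_j^2-f_{j-1}^2+2K\kappa_jf_{j-1}.\tag{5}$$
Indeed, where $b_j>0$ we have $s_j=0$, so $f_j^2-f_{j-1}^2=b_j(2-b_j)f_j^2$. Where $b_j=0$ we have $0\le f_{j-1}-f_j\le K\kappa_j$.

Let $1/M\le\varepsilon\le1/2$. Stop before revealing $q_j$ if $|Z_j-1|\ge1/2$ or $A_j>\varepsilon$. Suppose that $q_t,\dots,q_e$ are revealed. Then $\langle u,f_j\rangle\le3/2$ and $A_j\le\varepsilon$ for $e\le j\le t$. Average (5) against $u$, sum over $e<j\le t$, and add $\langle u\circ b_e,f_e^2\rangle\le\langle u,f_e^2\rangle$. This gives
$$\frac1M\sum_{j=e}^t\langle u\circ b_j,f_j^2\rangle\le\frac1M+3KA_e\le4K\varepsilon.$$
Every revealed draw changes the martingale by at most $1/M+K\varepsilon\le2K\varepsilon$.

If $|x_t|\le\varepsilon$, then (4) shows that all $A_j\le\varepsilon$. The stopped martingale then ends at distance at least $1/2$ from $1$. Fact 2 yields
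$$\Pr(|x_t|\le\varepsilon)\le2e^{-1/(35K\varepsilon)}.$$
Hence $\mathbb E[1/X_t]\le2+\int_2^M2e^{-z/(35K)}\,dz\le2+70K$. ∎

**Lemma 4.** *Take the exact charge with $\gamma\le1/2$. For every portfolio $u$ and every $h\ge1$, there is an online strategy in $\mathcal W_h$ such that, for every fixed market and every $\tau$,*
$$\mathbb E\sum_{t=1}^\tau g_t(w_t,w_{t+1})\ge\sum_{t=1}^\tau g_t(u,u)-C-C\tau L_h/h.$$

*Proof.* We obtain the two terms of the minimum $L_h$ separately.

*A fixed sample.* Rebalance to the empirical distribution $v$ of $h$ independent draws from $u$. Let $y'_t$ be its net growth factor, and put
$$\xi_t=y_t+\gamma\sum_iv_i|r_{t,i}-y_t|-\langle v,r_t\rangle.$$
By (2), $\mathbb E\xi_t=0$ and $\mathbb E\xi_t^2\le4C_2^2/h$. Subtracting equation (2) for $v$ gives $|y_t-y'_t-\xi_t|\le\gamma|y_t-y'_t|$, and so $|y_t-y'_t|\le2|\xi_t|$. Taylor's formula now gives
$$\mathbb E\log\frac{y_t}{y'_t}\le\frac{2\gamma\,\mathbb E|\xi_t|}{C_1}+\frac{2\,\mathbb E\xi_t^2}{C_1^2}\le C\,\frac{1+\gamma\sqrt h}{h}.$$
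This also settles the lemma for $h\le20$.

*Particle tracking.* Let $h\ge21$, so that $1/M\le12\log(eh)/h$. A restart costs at most $\log3$. It therefore suffices to show that PT loses at most $C$ in expectation over any $\tau\le M$ periods.

First consider the unpruned portfolios $v_{t+1}=x_t/|x_t|$. They are well defined because $|x_t|\ge|x_{t-1}|/K$. After period $t$, the holdings $x_{t-1}$ become $x_{t-1}\circ(\mathbf 1+s_t-b_t)$ in units of $y_t$. Define $\beta$ by $1/\beta=1+3K/(M|x_{t-1}|)$. Sell
$$x_{t-1}\circ s_t+(1-\beta)(\mathbf 1-b_t)\circ x_{t-1},$$
and buy $\beta\sigma_tq_t$. The result is $\beta x_t$.

The amount sold is at least $\langle x_{t-1},s_t\rangle+3\beta/M$. The amount bought is at most $\vartheta\langle x_{t-1},s_t\rangle+\beta/M$. So the trade is feasible. If $|x_{t-1}|\ge K/M$, then $X_{t-1}=|x_{t-1}|$ and $X_t=|x_t|$, and Lemma 1(ii) gives
$$g_t(v_t,v_{t+1})\ge\log y_t+\log\frac{X_t}{X_{t-1}}-\frac{C}{MX_{t-1}}.\tag{6}$$
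If $|x_{t-1}|<K/M$, then $MX_{t-1}\le K$ and $X_t\le(K+1)X_{t-1}$. In that case (6) follows from Lemma 1(i), with a larger $C$.

We have $X_0=1$ and $\mathbb E\log X_\tau\ge-\log\mathbb E[1/X_\tau]$. Summing (6) and applying Lemma 3 shows that $(v_t)$ loses at most $C$ in expectation.

It remains to bound the effect of pruning. By induction and independence, $\mathbb Ex_t=u$ and $\mathbb E\sigma_t=1$. Hence, for $t\le M$, the mass $d_t$ of dead draws in $x_t$ satisfies $\mathbb Ed_t\le tM^{-3}\le M^{-2}$.

Fix an asset $i$. The sum of $b_{j,i}$ over the times $j\ge1$ whose draws of $i$ would be alive at time $t$ is at most $1+3\log M$. The initial purchase and the rounding in $N_j$ add at most $M$ draws each. The number of living draws is therefore a sum of independent indicators with mean at most
$$2M+M(1+3\log M)=3M(1+\log M)\le h/2.$$
By Chernoff's bound, it exceeds $h$ with probability at most $e^{-M}$.

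Since $d_t/|x_t|\le Md_t+1/(MX_t)$, Lemma 3 gives
$$\mathbb E\|w_{t+1}-v_{t+1}\|_1\le2\,\mathbb E\frac{d_t}{|x_t|}+2e^{-M}\le\frac CM.$$
By Lipschitz continuity, pruning costs at most $C$ over $\tau\le M$ periods. ∎

### 5.3 Proof of Theorem 1

For $k=1$, apply Fact 1 to the $n$ assets. For the linear charge with $\gamma>1/2$, the gains are $C\gamma$-Lipschitz. The proof of Lemma 2, followed by Fact 1 over the cells, then gives regret $C\gamma\sqrt{kT\log n}$. So assume $k\ge2$ and $\gamma\le1/2$.

By Lemma 2, it suffices to compete with the best expert, at an extra cost of $C\sqrt{T/k}$. Condition on all random choices of the experts. Then the gains $g_t^a$, the bookings and the distributions $\mu_t$ are deterministic. Let $\pi_t$ be the $\mu_t$-mass of the experts booked in period $t$, and put
$$V=\sum_t\bar g_t,\qquad Q=\sum_t\pi_t,\qquad J=\sum_t\Pr(a_{t+1}\ne a_t).$$
Step 2 produces a constant $B\ge\log(3K)$ that depends only on $K$. We take $D=2B+4$ and $\eta\le1/(64D^2)$. Every booked amount then has absolute value at most $2D$.

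**Step 1: selection costs $O(\eta)$ per booking.** Let $H_t^a$ and $z_t^a$ be the values after period $t$, and put
$$\Psi_t=\sum_ae^{\eta H_t^a}(1+\eta z_t^a).$$
Each factor $1+\eta z_t^a$ is at least $1/2$. Adding $g_t^a-\bar g_t$ to each $z^a$ leaves this sum unchanged, by the definition of $\bar g_t$.

Booking an amount $z$ replaces $1+\eta z$ by $e^{\eta z}\le1+\eta z+4\eta^2D^2$. Hence $\Psi_t\le(1+8\eta^2D^2\pi_t)\Psi_{t-1}$. We also have $\Psi_0=|\mathcal A|$ and $\sum_tg_t^a=V+H_T^a+z_T^a$. It follows that
$$\max_a\sum_tg_t^a\le V+\frac{\log(2|\mathcal A|)}\eta+8\eta D^2Q+D.\tag{7}$$

Reweighting a distribution by a positive function $F$ and normalizing moves it by at most $\mathbb E|F-1|$ in total variation. Here $|F-1|\le4\eta D$ on booked experts and $F=1$ elsewhere. Thus $J\le4\eta DQ$. A switch costs at most $\log3\le D/2$, so
$$\mathbb E[\text{gain in follow mode}]\ge V-2\eta D^2Q.\tag{8}$$

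**Step 2: pair mode earns a constant per booking.** Cut time into intervals, ending one at $T$ and at every $t$ in which $a_t$ is booked. The expected number of intervals is at most $Q+1$. For an interval $I$, put
$$Y_I=\sum_{t\in I}(g_t^{a_t}-\bar g_t).$$
Let $U_I$ and $U'_I$ be the exact gains of the two accounts on $I$. Let $J_I$ and $J'_I$ count the switches of their paths on $I$.

By Lemma 1, the exact gain of pair mode on $I$, including the final re-splitting, is at least
$$\log\frac{e^{U_I}+e^{U'_I}}2-\log3\ \ge\ \max\{U_I,U'_I\}-\log6.$$

Given both paths, each tracker runs on a deterministic interval with fresh randomness, so Lemma 4 applies. Moreover $|g_t^a-g_t(u_a,u_a)|\le C/k$. The second path is independent of the first and has marginals $\mu_t$.

Now condition on the first path only. Bound the maximum by $U_I$ if $Y_I\ge0$, and by $U'_I$ otherwise. The conditional expected gain on $I$ is then at least
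$$\sum_{t\in I}\bar g_t+(Y_I)_+-\rho|I|-B\big(1+J_I+\mathbb E[J'_I\mid(a_t)]\big).\tag{9}$$
For the exact charge, $\rho=CL_k/k$. For the linear charge, Lemma 1(i) converts both the experts' gains and pair mode's gain, and $\rho=C(L_k/k+\gamma^2)$. Neither $B$ nor $\rho$ depends on $D$ or $\eta$.

Suppose $I=[t_1,t_2]$ ends in a booking and the first path is constant from $\max\{t_1-1,1\}$ to $t_2$. Its expert then entered $I$ with $z=0$ and was first booked again at $t_2$. So $|Y_I|\ge D$. Each switch breaks this condition for at most one interval, and therefore
$$\mathbb E\sum_I|Y_I|\ge D(Q-J).$$
Since $a_t\sim\mu_t$, we also have $\mathbb E\sum_IY_I=0$. Hence $\mathbb E\sum_I(Y_I)_+\ge\frac D2(Q-J)$.

Sum (9), and use $D/2=B+2$ and $J\le Q/(16D)$. This gives
$$\begin{aligned}\mathbb E[\text{gain in pair mode}]&\ge V+\tfrac D2(Q-J)-\rho T-B(Q+1+2J)\\&\ge V+Q-\rho T-B.\end{aligned}\tag{10}$$

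**Step 3: the bookings cancel.** Average (8) and (10), with weight $10\eta D^2$ on (10). The expected gain of the method is at least
$$V+8\eta D^2Q-10\eta D^2\rho T-B.$$
By (7), its regret against the best expert is at most
$$\frac{\log(2|\mathcal A|)}\eta+10\eta D^2\rho T+B+D.$$
Choose $\eta=\min\{1/(64D^2),\sqrt{\log(2|\mathcal A|)/(\rho T)}\}$. Since $\log(2|\mathcal A|)\le Ck\log n$, we obtain
$$R_T\le C\sqrt{k\rho T\log n}+Ck\log n.$$
For the exact charge, $k\rho=CL_k$. For the linear charge, $k\rho\le C(1+\gamma\sqrt k)^2$. ∎

### 5.4 Proof of Theorem 2

With fees, an investor may beat constant rebalanced portfolios simply by trading less. We construct a random market in which this is impossible, up to an additive constant. A lower bound on its average regret then holds for some fixed sequence.

**The market.** Let $k\ge2$, and label the assets $0,\dots,n-1$. The *ordinary* assets $i\ge1$ have $r_{t,i}=1+\beta\epsilon_{t,i}$, with independent uniform signs and $\beta=1/500$. Independently of these signs, asset $0$ either rises ($r_{t,0}=18$) or falls ($r_{t,0}=1/18$), with probabilities chosen below.

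Put $\theta_0=\vartheta$. Put $\theta_t=\vartheta$ after a rise and $\theta_t=1/\vartheta$ after a fall. Define
$$P_t(x)=\theta_tx_0+\sum_{i\ge1}x_i,\qquad\ell_t(w)=\log\frac{P_t(w\circ r_t)}{P_{t-1}(w)}.$$
A feasible trade satisfies $\sum_i(1\pm\gamma)(x'_i-x_i)\le0$ for every choice of signs, so it cannot increase $P_t$. Thus
$$g_t(w,w')\le\log P_t(w\circ r_t)-\log P_t(w').\tag{11}$$

For a set $S$ of $k-1$ ordinary assets, let $w^S$ put weight $1/2$ on asset $0$ and spread the rest evenly over $S$. Let $\bar r_t$ be the average of $r_{t,i}$ over $S$. The number
$$y=\frac{\theta_tr_{t,0}+\bar r_t}{\theta_t+1}$$
lies between $r_{t,0}$ and all the ordinary price relatives, because $\theta_t\in[1/3,3]$. Substituting these signs shows that $y$ solves (2) for $w^S$. So (11) is an equality for $w=w'=w^S$.

On portfolios, $P_t\in[1/3,3]$. Summing (11) therefore gives
$$\mathbb ER_T\ge\mathbb E\max_S\sum_t\ell_t(w^S)-\mathbb E\sum_t\ell_t(w_t)-4\log3.\tag{12}$$

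**Every $w^S$ is optimal in conditional expectation.** Put $\tilde r_t=\theta_tr_{t,0}/\theta_{t-1}$. It lies in $[2,18]$ after a rise and in $[1/18,1/2]$ after a fall. Define
$$F_t(\alpha)=\mathbb E\big[\log(\alpha\tilde r_t+(1-\alpha)\bar r_t)\mid\text{past}\big],\qquad\alpha_t=\frac{\theta_{t-1}}{1+\theta_{t-1}}\in[\tfrac14,\tfrac34].$$
The conditional mean of $\ell_t(w^S)$ is $F_t(\alpha_t)$.

The derivative $F'_t(\alpha_t)$ is positive if a rise is certain and negative if a fall is certain. Choose the probability of a rise, as a function of $\theta_{t-1}$, to make it zero. Since $F''_t\le-72^{-2}$, the point $\alpha_t$ maximizes $F_t$, and
$$F_t(\alpha_t)\ge F_t(0)+\frac1{32\cdot72^2}\ge-\beta^2+\frac1{32\cdot72^2}>0.$$

For any $w$, the quantity $e^{\ell_t(w)}$ is a convex combination of $\tilde r_t$ and the ordinary price relatives held by $w$. Its weights are determined by $w$ and the past. If $w$ holds at most $k-1$ ordinary assets, concavity and symmetry bound the conditional mean of $\ell_t(w)$ by $\max F_t$. If it holds $k$ of them, then $w_0=0$, and Jensen's inequality bounds that mean by $0$. In (12) we may thus replace $w_t$ by $w^{S_0}$, for any fixed $S_0$.

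**The gain from hindsight.** Take $k-1$ disjoint groups of $d=\lfloor n/k\rfloor\ge2$ ordinary assets. Form $S$ by choosing from each group the asset with the largest $\sum_t\epsilon_{t,i}$, breaking ties by index.

At each time $t$, the chosen signs are independent across groups. By symmetry in time they have a common mean $\delta$, where $T\delta$ is the expected maximum of $d$ independent sums of $T$ signs. The standard estimate for this maximum, valid for $T\ge\log d$, gives $T\delta\ge c_1\sqrt{T\log d}$ with an absolute constant $c_1>0$.

Condition on the path of asset $0$. Up to a term that does not depend on $S$,
$$\ell_t(w^S)=\log\Big(1+\frac{\omega_t}{k-1}\sum_{i\in S}\epsilon_{t,i}\Big),\qquad\omega_t=\frac{(1-\alpha_t)\beta}{\alpha_t\tilde r_t+1-\alpha_t}\in\Big[\frac\beta{72},\beta\Big].$$
The function $x\mapsto\log(1+\omega_tx)$ has slope at least $\beta/144$ on $[-1,1]$. Couple the chosen signs monotonically with uniform signs. Then (12) gives
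$$\mathbb ER_T\ge\frac{\beta T\delta}{144}-4\log3.$$
Since $\log d\ge\frac12\log(n/k)$, this proves the theorem for $k\ge2$.

For $k=1$, make all assets ordinary. Fixed portfolios pay no fees, and no strategy has a larger expected gain than a fixed asset. The same hindsight argument applies with one group of $n$ assets and $\omega_t=\beta$. ∎

## 6 Conclusions

In bounded, oblivious and fully observed markets with exact fees at rate at most $1/2$, the cardinality enters the leading term of the expected regret only through a factor $\sqrt{\log(ek)}$. Three questions remain open. The first is whether this factor is needed when $\gamma\gg k^{-1/2}$. The second is whether the factor $1+\gamma\sqrt k$ for the linear charge can also be made logarithmic. The third is whether the bounds can hold with high probability, since our method relies on a single initial coin toss.
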